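# A Short Proof of the Social Learning Scaling Law for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khammassi, Bordignon, Matta, and Sayed showed that suitably tuned adaptive social learning (ASL) tracks a finite ergodic Markov chain, whose jumps have probability of order ε, with steady-state error at most $(\kappa+o(1))\,\varepsilon\log(1/\varepsilon)$. We give a complete and elementary proof with the same tuning and the same constant κ. The setting is also theirs: bounded log-likelihood ratios, conditionally independent observations, global identifiability, positive initial beliefs, and a primitive combination matrix. The proof consists of one telescoping exponential inequality, summed over the time of the last jump. It also reduces the remainder to $o(\varepsilon)$ and yields a bound with a smaller constant.**

***Index Terms*—Adaptive social learning, Chernoff bound, hidden Markov model, rare transitions, error probability.**

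## I. Introduction and Background

A network that follows a changing state from noisy data must decide how much of the past to remember. A long memory suppresses noise, but it delays the reaction to a change. This note concerns that trade-off when changes are rare.

The state $\boldsymbol\theta_i^\star$ is an irreducible and aperiodic Markov chain on a finite set Θ with at least two elements (bold symbols are random). Its transition probabilities are

$$\mathbb P[\boldsymbol\theta_i^\star=\theta'\mid\boldsymbol\theta_{i-1}^\star=\theta]=\begin{cases}1-\varepsilon q_{\theta\theta},&\theta'=\theta,\\ \varepsilon q_{\theta\theta'},&\theta'\ne\theta,\end{cases}\tag{1}$$

with $q_{\theta\theta'}\ge0$ and $q_{\theta\theta}=\sum_{\theta'\ne\theta}q_{\theta\theta'}$. The stationary law $p_{\rm stat}$ does not depend on ε. The only property of the chain that we use is

$$\lim_{i\to\infty}\mathbb P[\boldsymbol\theta_i^\star\ne\boldsymbol\theta_{i-1}^\star]=\varepsilon\bar q,\qquad \bar q\triangleq\sum_{\theta\in\Theta}p_{\rm stat}(\theta)q_{\theta\theta}.\tag{2}$$

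There are $K$ agents. Agent $k$ observes $\boldsymbol x_{k,i}$ at time $i\ge1$ and knows its own likelihoods $L_k(\cdot|\theta)$. Under ASL [2], it updates a probability vector $\boldsymbol\mu_{k,i}$ on Θ by

$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol x_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta),\qquad \boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^K\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}}.\tag{3}$$

Here $\delta\in(0,1)$ is the adaptation parameter, and $A=[a_{\ell k}]$ is a nonnegative matrix whose columns sum to one.

The optimal centralized filter has steady-state error of order $\varepsilon\log(1/\varepsilon)$ [3]. For ASL, consistency as $\varepsilon\to0$ was shown in [4], and the main theorem of [1] states that the centralized order is attained. The proof sketched in [1] fixes a window and estimates separately the cases of zero, one, and several jumps in it. Its constants come from the large deviations analysis of ASL in [2]. We recall a longer treatment by the same authors [5], but have not been able to consult it, so our comparisons refer to [1].

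The objective of this note is to prove the theorem directly, without counting jumps and without using any result of [1] or [2]. We remove the network by a deterministic bound before taking expectations. The Chernoff exponent that remains is a Riemann sum of a monotone function, so it lies below the corresponding integral for every δ. Summing over the time of the last jump then finishes the proof.

The ingredients have precedents. Chernoff bounds for ASL under a fixed state appear in [2], [6], and the integral form of the error exponent goes back to [7]. Comparing an agent with the Perron-weighted average through summed matrix powers is familiar from distributed detection [8]. Pambukyan and Nersisyan [9] split the error of window decoders according to the time since the last jump. They also find the constant for exponential weights with one observer, two symmetric states, and Gaussian noise. Our contribution is the short argument that combines these ideas for general networks and state spaces.

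## II. Assumptions

The following conditions are those of [1]. Throughout, only ε and δ vary.

**Assumption 1 (Bounded log-likelihood ratios)** *For some $B>0$, we have $\left|\log\frac{L_k(x|\theta)}{L_k(x|\theta')}\right|\le B$ for all $k,x,\theta,\theta'$.* ■

**Assumption 2 (Statistical model)** *Let $\boldsymbol x_i=\{\boldsymbol x_{k,i}\}_{k=1}^K$ and $\mathcal F_i\triangleq\sigma(\boldsymbol\theta_1^\star,\dots,\boldsymbol\theta_i^\star,\boldsymbol x_1,\dots,\boldsymbol x_{i-1})$. Given $\mathcal F_i$, the law of $\boldsymbol x_i$ is $\prod_kL_k(\cdot|\boldsymbol\theta_i^\star)$.* ■

We write $\mathbb E_\theta$ for expectation under $\prod_kL_k(\cdot|\theta)$.

**Assumption 3 (Global identifiability)** *Whenever $\theta\ne\theta'$, the divergence $D_k(\theta,\theta')\triangleq\mathbb E_\theta\log\frac{L_k(\boldsymbol x_{k,i}|\theta)}{L_k(\boldsymbol x_{k,i}|\theta')}$ is positive for some $k$.* ■

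**Assumption 4 (Positive initial beliefs)** *Every entry of every initial belief $\mu_{k,0}$ is positive.* ■

**Assumption 5 (Primitive matrix)** *Some power of $A$ has only positive entries.* ■

By Perron–Frobenius theory [10, Thm. 8.5.1], there is a positive probability vector π with $A\pi=\pi$ such that $[A^m]_{\ell k}\to\pi_\ell$ geometrically fast. Hence

$$C\triangleq\max_{\ell,\theta,\theta'}\left|\log\frac{\mu_{\ell,0}(\theta)}{\mu_{\ell,0}(\theta')}\right|+B\max_k\sum_{m=1}^\infty\sum_{\ell=1}^K\big|[A^m]_{\ell k}-\pi_\ell\big|<\infty.\tag{4}$$

The theorem in [1] names only Assumptions 1–4, but its constants involve π, which is defined there under Assumption 5. We therefore list all five.

## III. ASL and the Last Jump

Agent $k$ errs at time $i$ if $\boldsymbol\mu_{k,i}(\theta')\ge\boldsymbol\mu_{k,i}(\boldsymbol\theta_i^\star)$ for some $\theta'\ne\boldsymbol\theta_i^\star$. Let $p_{k,i}$ be the probability of this event. Ties count as errors, so our bounds hold for every tie-breaking rule.

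We first define the constants in the theorem. For a true state θ and an alternative $\theta'\ne\theta$, set

$$\boldsymbol z_{\ell,i}\triangleq\log\frac{L_\ell(\boldsymbol x_{\ell,i}|\theta)}{L_\ell(\boldsymbol x_{\ell,i}|\theta')},\qquad \bar{\boldsymbol z}_i\triangleq\sum_\ell\pi_\ell\boldsymbol z_{\ell,i},\qquad h(u)\triangleq\frac1u\log\mathbb E_\theta\,e^{-u\bar{\boldsymbol z}_i}\quad(u>0),\tag{5}$$

and let $\mathcal D(\theta,\theta')\triangleq\sum_\ell\pi_\ell D_\ell(\theta,\theta')=\mathbb E_\theta\bar{\boldsymbol z}_i>0$. Since $h(u)$ is the logarithm of the $L^u$ norm of $e^{-\bar{\boldsymbol z}_i}$, and $|\bar{\boldsymbol z}_i|\le B$,

$$h\text{ is continuous and nondecreasing},\qquad |h|\le B,\qquad h(0^+)=-\mathcal D(\theta,\theta').\tag{6}$$

The function $h$ has exactly one zero $s>0$. Indeed, $uh(u)$ is convex, vanishes at the origin, and is negative for small $u>0$. It is nonnegative once all $u\pi_\ell\ge1$, by independence, Jensen's inequality, and $\mathbb E_\theta e^{-\boldsymbol z_{\ell,i}}=1$. After the substitution $u=-t$, the quantities used in [1], [2] are

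$$t^\star_{\theta',\theta}\triangleq-s,\qquad \Phi(\theta',\theta)\triangleq-\int_0^sh(u)\,du>0.\tag{7}$$

Taking extrema over ordered pairs of distinct states, define

$$\Phi_{\min}\triangleq\min\Phi(\theta',\theta),\qquad \mathcal D_{\min}\triangleq\min\mathcal D(\theta,\theta'),\qquad \Delta_{\max}\triangleq\max|t^\star_{\theta',\theta}|\big(\mathcal D(\theta',\theta)+B\big).\tag{8}$$

**Theorem 1 (Scaling law)** *Suppose that Assumptions 1–5 hold. Fix $0<\nu<1$ and choose*

$$\delta=\frac{(1-\nu)\Phi_{\min}}{\log(1/\varepsilon)}.\tag{9}$$

*Then every agent $k$ satisfies, as $\varepsilon\to0$,*

$$\limsup_{i\to\infty}p_{k,i}\le\kappa\,\varepsilon\log\frac1\varepsilon+o(\varepsilon),\qquad \kappa\triangleq\frac{\bar q}{(1-\nu)\Phi_{\min}}\log\frac{\Delta_{\max}}{\nu\,\Phi_{\min}}.\tag{10}$$

This is [1, Thm. 1], with $o(\varepsilon)$ in place of $o(\varepsilon\log(1/\varepsilon))$.

*Proof:* In the first two steps, $\delta\in(0,1)$ is arbitrary and $\beta\triangleq1-\delta$.

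*Step 1: One inequality.* Fix $\theta\ne\theta'$ and let $\boldsymbol\lambda_{k,i}\triangleq\log[\boldsymbol\mu_{k,i}(\theta)/\boldsymbol\mu_{k,i}(\theta')]$. We show that, for $t>0$, $1\le n\le i$, and $\beta^n\le r\le1$,

$$\mathbb P\big[\boldsymbol\lambda_{k,i}\le0,\ \boldsymbol\theta^\star_{i-n+1}=\dots=\boldsymbol\theta^\star_i=\theta\ \big|\ \mathcal F_{i-n+1}\big]\le\exp\Big\{tC+\frac\beta\delta F(t,r)\Big\},\tag{11}$$

where

$$F(t,r)\triangleq trB+\int_{tr}^th(u)\,du.$$

Since $h\le B$, the function $F$ is nondecreasing in $r$, so we may take $r=\beta^n$.

By (3), $\boldsymbol\lambda_{k,i}=\sum_\ell a_{\ell k}(\beta\boldsymbol\lambda_{\ell,i-1}+\boldsymbol z_{\ell,i})$. Therefore

$$\begin{aligned}\boldsymbol\lambda_{k,i}&=\beta^i\sum_\ell[A^i]_{\ell k}\lambda_{\ell,0}+\sum_{m=0}^{i-1}\beta^m\sum_\ell[A^{m+1}]_{\ell k}\,\boldsymbol z_{\ell,i-m}\\&\ge-C-\frac{rB}{\delta}+\sum_{m=0}^{n-1}\beta^m\bar{\boldsymbol z}_{i-m}.\end{aligned}\tag{12}$$

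Here (4) pays for dropping the initial term and replacing $[A^{m+1}]_{\ell k}$ by $\pi_\ell$, and we used $\bar{\boldsymbol z}_{i-m}\ge-B$ for $m\ge n$.

Put $u_m\triangleq t\beta^m$. By (12) and $\mathbb 1\{\boldsymbol\lambda_{k,i}\le0\}\le e^{-t\beta\boldsymbol\lambda_{k,i}}$, the indicator of the event in (11) is at most

$$\exp\Big\{tC+\frac\beta\delta\,trB\Big\}\prod_{m=0}^{n-1}\mathbb 1\{\boldsymbol\theta^\star_{i-m}=\theta\}\,e^{-u_{m+1}\bar{\boldsymbol z}_{i-m}}.$$

Condition successively on $\mathcal F_i,\mathcal F_{i-1},\dots,\mathcal F_{i-n+1}$. Given $\mathcal F_{i-m}$, the factors of index larger than $m$ are known, and by Assumption 2 factor $m$ has mean at most $\exp\{u_{m+1}h(u_{m+1})\}$. Because $h$ is nondecreasing,

$$u_{m+1}h(u_{m+1})=\frac\beta\delta\,(u_m-u_{m+1})\,h(u_{m+1})\le\frac\beta\delta\int_{u_{m+1}}^{u_m}h(u)\,du.\tag{13}$$

These integrals add up to $\int_{tr}^th$, which proves (11).

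*Step 2: The last jump.* Fix any $r$ with

$$0<r<\frac{\mathcal D_{\min}}{\mathcal D_{\min}+B}.\tag{14}$$

Let $E_n$ be the event that agent $k$ errs at time $i$ and $\boldsymbol\theta^\star_{i-n+1}=\dots=\boldsymbol\theta^\star_i$. It is the union of the events in (11) over the finitely many pairs $(\theta,\theta')$. Below, $M$ and γ are positive constants that do not depend on $\varepsilon,\delta,i,n$.

By (6), $F(t,r)\le t[rB+(1-r)h(t)]$. By (14), the bracket has a negative limit as $t\downarrow0$. Thus a small fixed $t$ gives $F(t,r)\le-\gamma$ for all pairs. Since $\beta/\delta=1/\delta-1$, (11) yields

$$\mathbb P[E_n\mid\mathcal F_{i-n+1}]\le Me^{-\gamma/\delta}\qquad\text{whenever }\beta^n\le r.\tag{15}$$

Next let $N\triangleq\lceil\delta^{-2}\rceil$ and $i\ge N$. Then $\beta^N\le e^{-1/\delta}\le\delta$, so we can apply (11) with $(s,\delta)$ in place of $(t,r)$. By (6) and (7), $F(s,\delta)\le-\Phi(\theta',\theta)+2sB\delta$. Hence

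$$\mathbb P[E_N]\le Me^{-\Phi_{\min}/\delta}.\tag{16}$$

An error outside $E_N$ has its last jump at time $i-n+1$ for exactly one $n<N$, so

$$p_{k,i}=\mathbb P[E_N]+\sum_{n=1}^{N-1}\mathbb P\big[E_n,\ \boldsymbol\theta^\star_{i-n+1}\ne\boldsymbol\theta^\star_{i-n}\big].$$

The jump event in term $n$ belongs to $\mathcal F_{i-n+1}$, and its probability tends to $\varepsilon\bar q$ by (2). At most $\delta^{-1}\log(1/r)$ terms have $\beta^n>r$, and we bound each of them by the jump probability alone. To the others, at most $\delta^{-2}$ in number, we also apply (15). With (16), this gives

$$\limsup_{i\to\infty}p_{k,i}\le\frac{\varepsilon\bar q}{\delta}\log\frac1r+\varepsilon\bar q\,M\delta^{-2}e^{-\gamma/\delta}+Me^{-\Phi_{\min}/\delta}.\tag{17}$$

*Step 3: The constant.* Take a pair with $\mathcal D(\theta,\theta')=\mathcal D_{\min}$. For this pair $h\ge-\mathcal D_{\min}$, so (7) and (8) give $\Phi_{\min}\le s\mathcal D_{\min}$ and $\Delta_{\max}\ge s(\mathcal D_{\min}+B)$. Therefore $r=\nu\Phi_{\min}/\Delta_{\max}$ satisfies (14).

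With this $r$ and with δ as in (9), the first term of (17) equals $\kappa\,\varepsilon\log(1/\varepsilon)$. The second is $o(\varepsilon)$ because $\delta\to0$. The third is $M\varepsilon^{1/(1-\nu)}=o(\varepsilon)$. ■

Three features keep the argument short. First, (11) holds whatever happened before the last jump, so windows with one jump and with several jumps need no separate estimates. Second, (12) disposes of the network before any moment generating function is evaluated. Third, (13) holds for every δ, so there is no large deviations limit to take and no discretization error to control.

In (17), the first term is the cost of the delay after a jump, and the last is the cost of noise under a constant state. Since any $r$ in the range (14) is allowed, the same inequality improves the constant. It also covers $\nu=0$, where κ diverges.

**Corollary 1 (Smaller constant)** *Suppose that Assumptions 1–5 hold, fix $0\le\nu<1$, and choose δ as in (9). Then every agent $k$ satisfies, as $\varepsilon\to0$,*

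$$\limsup_{i\to\infty}p_{k,i}\le(\kappa_0+o(1))\,\varepsilon\log\frac1\varepsilon,\qquad\kappa_0\triangleq\frac{\bar q}{(1-\nu)\Phi_{\min}}\log\Big(1+\frac B{\mathcal D_{\min}}\Big).\tag{18}$$

*Moreover, $\kappa_0<\kappa$ for $0<\nu<1$.*

*Proof:* For fixed $r$, the last two terms of (17) are $O(\varepsilon)$. Divide by $\varepsilon\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $r$ increase to the upper limit in (14). The value of $r$ used in Step 3 is strictly below that limit, so $\kappa_0<\kappa$. ■

## IV. Numerical Example

We evaluate both constants for the example of [1]. It has two states, $\bar q=1$, and ten agents with uniform π. Six agents observe a binomial variable with five trials and success probability 0.1 or 0.4, according to the state. The other four are uninformative.

Here $B=5\log4$ and $s=10$ for both ordered pairs. The two network divergences are approximately 0.679 and 0.934, so $\Delta_{\max}\approx78.7$. Table I uses the value $\Phi_{\min}\approx3.80$ reported in [1].

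TABLE I: Constants in the two upper bounds.

| ν | κ in (10) | $\kappa_0$ in (18) |
|---|---|---|
| 0.3 | 1.59 | 0.91 |
| 0.1 | 1.56 | 0.71 |
| 0 | ∞ | 0.64 |

## V. Concluding Remarks

Under Assumptions 1–5, the $\varepsilon\log(1/\varepsilon)$ bound for ASL follows from the single inequality (11) and a sum over the time of the last jump. The Markov property enters only through the jump rate (2), so the proof applies to any state process on Θ that satisfies (2) and Assumption 2. Both (10) and (18) are upper bounds, and we make no claim that $\kappa_0$ is the exact constant for ASL.

## References

[1] M. Khammassi, V. Bordignon, V. Matta, and A. H. Sayed, "Fundamental social learning scaling law for tracking hidden Markov models," in *Proc. IEEE ICASSP*, 2025.

[2] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, pp. 6053–6081, 2021.

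[3] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, pp. 1–10, 1996.

[4] M. Khammassi, V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning for tracking rare transition Markov chains," in *Proc. EUSIPCO*, 2024, pp. 1032–1036.

[5] M. Khammassi, V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning for slow Markov chains," *IEEE Trans. Signal Process.*, 2025 (cited from memory).

[6] P. Hu, V. Bordignon, S. Vlaski, and A. H. Sayed, "Optimal aggregation strategies for social learning over graphs," arXiv:2203.07065, 2022.

[7] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime," *IEEE Trans. Inf. Theory*, vol. 62, no. 8, pp. 4710–4732, 2016.

[8] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Distributed detection: Finite-time analysis and impact of network topology," arXiv:1409.8606, 2014.

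[9] A. Pambukyan and H. Nersisyan, "Sliding-window detection of hidden regimes under stochastic switching," arXiv:2611.34905, 2026.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge Univ. Press, 1985.
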